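# Singular indices of the Moreau envelope

Claude

*Autonomous unpublished manuscript*

**Abstract.** An index $\lambda>0$ is called singular for a function $f$, all of whose Moreau envelopes are finite, if the envelope $e_\lambda f$ fails to be Gâteaux differentiable at some point. In a Euclidean space the singular indices form a half-line. Let $X$ be an infinite-dimensional Banach space of density $\kappa$ with a Markushevich basis, for instance one with a uniformly Gâteaux differentiable norm. It is proved that the sets of singular indices of functions on $X$ are exactly the $\kappa$-Souslin sets, hence the analytic sets when $X$ is separable. Concave Lipschitz functions produce all of them. The corresponding sets are also studied for weakly sequentially lower semicontinuous functions on reflexive spaces with a uniformly Gâteaux differentiable norm. They are the half-lines if the norm is strictly convex and Kadec–Klee, and the unions of intervals $[a,b[$ if it is not strictly convex.

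*Keywords:* Moreau envelope; Uniformly Gâteaux differentiable norm; Propagation of singularities; Analytic set; Distance function

## 1. Introduction

In 1965 J.J. Moreau [17] showed that, for a proper lower semicontinuous convex function $f$ on a Hilbert space $X$, the envelope

$$e_\lambda f(x):=\inf_{z\in X}\Big[f(z)+\frac1{2\lambda}\|x-z\|^2\Big]$$

is continuously differentiable. Without convexity, differentiability depends on the index $\lambda$. Let us call a function $f:X\to\mathbb R\cup\{+\infty\}$ on a Banach space *admissible* if $e_\lambda f$ is finite for every $\lambda>0$. Lipschitz functions are admissible, and so are proper functions bounded from below. For admissible $f$ put

$$\operatorname{Sing}f:=\{(x,\lambda)\in X\times\,]0,\infty[\;:\ e_\lambda f\text{ is not Gâteaux differentiable at }x\},$$

$$\Sigma(f):=\{\lambda>0:\ (x,\lambda)\in\operatorname{Sing}f\text{ for some }x\in X\}.$$

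The elements of $\Sigma(f)$ are the *singular indices* of $f$.

For lower semicontinuous $f$ on a Euclidean space, X. Wang [18] proved that $e_\lambda f$ is differentiable exactly when $f+\frac1{2\lambda}\|\cdot\|^2$ is essentially strictly convex. So $\Sigma(f)$ is then a *half-line*, by which we mean the empty set or an interval of $]0,\infty[$ unbounded from above. Since $u(x,\lambda)=e_\lambda f(x)$ solves the Hamilton–Jacobi equation

$$\partial_\lambda u+\tfrac12\|D_xu\|^2=0,\tag{1.1}$$

this is an instance of the principle that singularities, once formed, propagate forward in time. In finite dimension, local forms of the principle are due to P. Albano and P. Cannarsa [2]. Global forms were obtained by P. Cannarsa, M. Mazzola and C. Sinestrari [7] and by P. Cannarsa, W. Cheng and A. Fathi [6]. In infinite dimension, the propagation of points of *Fréchet* nondifferentiability was studied by U. Westphal and J. Frerking [19] for distance functions in Hilbert space, and in [1] for semiconcave functions.

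A. Jourani, L. Thibault and D. Zagrodny [14] developed the *Gâteaux* theory. When the norm is uniformly Gâteaux differentiable, they computed the directional derivatives of $e_\lambda f$ without assuming that the infimum is attained. They also showed that Gâteaux differentiability of $e_\lambda f$ at a point is equivalent to strict Hadamard differentiability, and to the Clarke subdifferential being a singleton. These criteria concern one index at a time. They lead to a question which we have not found in the literature: *which subsets of $]0,\infty[$ are of the form $\Sigma(f)$?*

We first answer it for every infinite-dimensional Banach space with a Markushevich basis, whatever the norm. This class contains all infinite-dimensional Banach spaces which are separable or have a uniformly Gâteaux differentiable norm. The sets $\Sigma(f)$ are exactly the $\kappa$-Souslin sets, where $\kappa$ is the density of the space (Theorem 3.1). Thus in $\ell^2$ or $L^p[0,1]$, $1\le p<\infty$, the singular indices of a concave Lipschitz function can be the positive rationals, the positive irrationals, or a non-Borel set. We also give a coercive polynomial on $\ell^2$ with exactly one singular index (Example 3.1).

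Next we determine what remains of propagation when the norm is uniformly Gâteaux differentiable. Fréchet differentiability of $e_\lambda f$ excludes smaller singular indices, for every admissible $f$, if and only if the dual norm is Fréchet differentiable (Theorem 4.1). For weakly sequentially lower semicontinuous admissible functions on a reflexive space, which is the setting of [14, Theorem 3.8], the sets $\Sigma(f)$ are the half-lines if the norm is strictly convex and Kadec–Klee. They are the unions of intervals $[a,b[$ if the norm is not strictly convex (Theorem 4.2). For this class of functions we obtain only a necessary condition when the norm is strictly convex but not Kadec–Klee. That case does not occur in finite dimension, so the question above is completely answered in every Banach space with a uniformly Gâteaux differentiable norm. In Hilbert space we show moreover that every closed singular set inside $Y\times\,]0,\infty[$ can be prescribed if and only if the closed subspace $Y$ has infinite codimension (Theorem 4.3).

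Finally, it is asked in [14, Section 4] whether a closed set $S$ must be convex when the Clarke subdifferential of $d_S^2$ is everywhere a singleton. In Hilbert space a negative answer follows from an example of V.S. Balaganskii [4]. Our method gives a counterexample in every infinite-dimensional Banach space with a uniformly Gâteaux differentiable norm (Theorem 5.1).

## 2. Preliminaries

Throughout, $X\neq\{0\}$ is a real Banach space and $\mathbb N=\{1,2,\dots\}$. We write $q=\frac12\|\cdot\|^2$ on $X$, $q^*=\frac12\|\cdot\|^2$ on $X^*$, and

$$\varphi_z(x,\lambda):=f(z)+\lambda^{-1}q(x-z).$$

A sequence $(z_k)$ is *minimizing at* $(x,\lambda)$ if $\varphi_{z_k}(x,\lambda)\to e_\lambda f(x)$. The set of exact minimizers, possibly empty, is $P_\lambda f(x)$.

A proper function $f$ is admissible if and only if $f+\alpha\|\cdot\|^2$ is bounded from below for each $\alpha>0$. In that case the points $z$ with $\varphi_z(x,\lambda)\le e_\lambda f(x)+1$ stay bounded when $x$ stays bounded and $\lambda$ stays in a compact subset of $]0,\infty[$. Hence $(x,\lambda)\mapsto e_\lambda f(x)$ is Lipschitz on such sets. Replacing $f$ by its lower semicontinuous hull changes none of its envelopes.

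Interchanging two infima gives Hopf's formula [13]:

$$f=\inf_j\big[c_j-\langle p_j,\cdot\rangle\big]\quad\Longrightarrow\quad e_\lambda f=\inf_j\big[c_j-\langle p_j,\cdot\rangle-\lambda q^*(p_j)\big].\tag{2.1}$$

We shall use it with the following standard criterion.

**Lemma 2.1.** *Let $D$ be a compact space, $\pi:D\to X^*$ a weak\* continuous mapping, and $g:D\to\mathbb R\cup\{+\infty\}$ a proper lower semicontinuous function. Then $\Phi(x):=\max_{d\in D}[\langle\pi(d),x\rangle-g(d)]$ is Gâteaux differentiable at $x$ if and only if $\pi$ is constant on the set of maximizers at $x$.*

**Proof.** If $d$ is a maximizer, then $\pi(d)$ is a subgradient of the convex function $\Phi$ at $x$. This proves necessity. Suppose that $\pi=p$ on the maximizers, and let $d_t$ be a maximizer at $x+th$, $t>0$. Then

$$\langle p,h\rangle\le t^{-1}[\Phi(x+th)-\Phi(x)]\le\langle\pi(d_t),h\rangle.$$

Every cluster point of $d_t$ as $t\downarrow0$ is a maximizer at $x$, so the right side tends to $\langle p,h\rangle$. □

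We call $X$ a *UG space* if its norm is uniformly Gâteaux differentiable. The dual norm is then strictly convex [9, Section II.6], and $J$ denotes the Gâteaux derivative of $q$. Let $f$ be a proper function on a UG space with $f\ge-\alpha\|\cdot\|^2-\beta\|\cdot\|+\gamma$, where $\alpha,\beta\ge0$, and let $\lambda>0$ satisfy $2\alpha\lambda<1$. For admissible $f$ every $\lambda>0$ is allowed. We need four results of [14].

**(F1)** [14, Proposition 3.3 and Theorem 3.2] The set

$$E_\lambda f(x):=\bigcap_{\varepsilon>0}\operatorname{cl}_{w^*}\{\lambda^{-1}J(y-z):\ \|y-x\|\le\varepsilon,\ \varphi_z(y,\lambda)\le e_\lambda f(x)+\varepsilon\}$$

is nonempty and weak\* compact, and $(e_\lambda f)'(x;h)=\min\{\langle p,h\rangle:p\in E_\lambda f(x)\}$. Thus $e_\lambda f$ is Gâteaux differentiable at $x$ if and only if $E_\lambda f(x)$ is a singleton.

**(F2)** [14, Theorem 3.5] This is also equivalent to the Clarke subdifferential $\partial_Ce_\lambda f(x)$ being a singleton. By upper semicontinuity of the Clarke directional derivative, the Gâteaux derivative $D_Ge_\lambda f$ is therefore norm-to-weak\* continuous on its domain.

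**(F3)** [14, Proposition 3.1] If $D_Ge_\lambda f(x)$ exists and $z\in P_\lambda f(x)$, then $D_Ge_\lambda f(x)=\lambda^{-1}J(x-z)$.

**(F4)** [14, Theorem 3.6] If $y_k\to y$ weakly and $\|y_k\|\to\|y\|$, then $J(y_k)\to J(y)$ weak\*.

A *Markushevich basis* is a biorthogonal system $(x_i,x_i^*)_{i\in I}$ such that the $x_i$ span a dense subspace and the $x_i^*$ separate points. Separable spaces and UG spaces have such bases, see [10] and [12, Chapters 1, 5 and 6]. A space which has one has one with

$$\|x_i\|=1\ \text{ for all }i,\qquad \sup_i\|x_i^*\|<\infty,\tag{2.2}$$

see [11]. In infinite dimension the cardinality of $I$ is then the density of $X$.

Give an infinite cardinal $\kappa$ the discrete topology. A set of reals is *$\kappa$-Souslin* if it is empty or a continuous image of $\kappa^{\mathbb N}$. The $\aleph_0$-Souslin sets are the analytic sets, and every set of reals is $\kappa$-Souslin when $\kappa\ge2^{\aleph_0}$. Recall that every nonempty complete metric space of density at most $\kappa$ is a continuous image of $\kappa^{\mathbb N}$. To see this, cover it by $\kappa$ nonempty closed sets of diameter at most $1/2$, cover each of these by $\kappa$ nonempty closed subsets of diameter at most $1/4$, and so on, allowing repetitions.

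## 3. Moreau envelopes with prescribed singularities

By (2.1), the envelopes of a concave Lipschitz function are governed by a subset of the paraboloid $\{(p,m):m=q^*(p)\}$. In infinite dimension this paraboloid is weak\* dense in the convex set $\{m\ge q^*(p)\}$. In the interior of that set, equation (1.1) no longer ties the slope in $\lambda$ to the slope in $x$. We place the singularities there.

We begin with a convex function whose affine segments are prescribed. Its convexity rests on Asplund's representation [3] of $\|\cdot\|^2-d_K^2$ as a supremum. For planar convex functions with prescribed singular sets, see [15, Appendix A].

Let $V$ be a Hilbert space with closed unit ball $B$ and open unit ball $U$. On $B$ put $\chi(v):=\frac12\|v\|^2-\sqrt{1-\|v\|^2}$. The gradient

$$\nabla\chi(v)=\big(1+(1-\|v\|^2)^{-1/2}\big)v$$

is a continuous bijection of $U$ onto $V$.

**Lemma 3.1.** *Let $K$ be a nonempty relatively closed subset of $U$. The function*

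$$\Theta(v,\tau):=\chi(v)-\frac{1-\tau^2}{2(2-\tau^2)}\,d_K^2(v)$$

*is bounded, continuous and convex on $B\times[-1,1]$, and it has the following properties.*

(a) *If $\Theta$ is affine on a nondegenerate segment in $U\times[-1,1]$, then this segment lies in $\{v\}\times[-1,1]$ for some $v\in K$.*

(b) *At each $(v,\tau)\in K\times\,]-1,1[$ it is differentiable, with gradient $(\nabla\chi(v),0)$.*

(c) *If $\|v\|=1$, its directional derivative at $(v,\tau)$ in the direction $-(v,\tau)$ is $-\infty$.*

**Proof.** Boundedness and continuity are clear. Expanding the squares gives

$$\Theta(v,\tau)=-\sqrt{1-\|v\|^2}+\sup_{k\in K}\Big[\langle v,k\rangle-\frac12\|k\|^2+\frac{\|v-k\|^2}{2(2-\tau^2)}\Big].\tag{3.1}$$

The function $(w,s)\mapsto\|w\|^2/s$ is convex for $s>0$ and nonincreasing in $s$, and $2-\tau^2$ is concave. So the supremum is convex, and so is $\Theta$.

The first term of (3.1) is strictly convex in $v$. Hence $v$ is constant along any segment on which $\Theta$ is affine. For fixed $v$, the function $\Theta(v,\cdot)$ differs by a constant from $d_K^2(v)/(2(2-\tau^2))$, which is strictly convex unless $d_K(v)=0$. This proves (a).

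Assertion (b) holds because $d_K^2(v')\le\|v'-v\|^2$ for $v\in K$. Assertion (c) holds because the supremum in (3.1) is Lipschitz on $B\times[-1,1]$. □

The next proposition transfers these segments to a Moreau envelope. We use the convention $e_0f=f$.

**Proposition 3.1.** *Let $(x_i,x_i^*)_{i\in I}$ be a Markushevich basis of $X$ with $\|x_i\|=1$, where $I$ is the disjoint union of a set $\Gamma$ and of $\{0,1,2,\dots\}$. Let $F\subset\ell^2(\Gamma)\times\mathbb R$ be closed. Assume that there is $C>0$ such that, for every $(a,\mu)\in F$, the sums*

$$x_a:=\sum_{\gamma\in\Gamma}a_\gamma x_\gamma,\qquad x_a^*:=\sum_{\gamma\in\Gamma}a_\gamma x_\gamma^*$$

*converge unconditionally in norm and $\|x_a^*\|\le C(1+\|a\|_2)$. Then there is a concave Lipschitz function $f$ on $X$ such that, for every $\lambda\ge0$, the set of points at which $e_\lambda f$ is not Gâteaux differentiable is $\{x_a:(a,\lambda)\in F\}$.*

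**Proof.** Adding the point $(0,-1)$ to $F$, we may assume that $F\ne\emptyset$. Apply Lemma 3.1 with

$$V:=\ell^2(\Gamma)\times\ell^2(\mathbb N)\times\mathbb R,\qquad K:=(\nabla\chi)^{-1}\{(a,0,\mu):(a,\mu)\in F\}.$$

Put $R:=2C+\|x_0^*\|$ and $m_0:=1+R^2/2$. For $(p,m)\in X^*\times\mathbb R$ define

$$v(p,m):=\Big((\langle p,x_\gamma\rangle)_{\gamma\in\Gamma},\ (2^{-n}\langle p,x_n\rangle)_{n\in\mathbb N},\ m-m_0\Big),\qquad \tau(p):=\langle p,x_0\rangle.$$

The affine mapping $(p,m)\mapsto(v(p,m),\tau(p))$ is injective. Set

$$D:=\{(p,m):\ q^*(p)\le m,\ v(p,m)\in B,\ |\tau(p)|\le1\},\qquad G(p,m):=\Theta(v(p,m),\tau(p)).$$

The set $D$ is convex and weak\* compact, and it contains $(0,m_0)$. On $D$ the mapping $v$ is weak\*-to-weak continuous, since it is bounded and its coordinates are continuous. Hence $G$ is bounded, convex and weak\* lower semicontinuous on $D$.

Given $x\in X$ and $\lambda\ge0$, the concave function

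$$L(p,m):=\langle p,x\rangle+\lambda m-G(p,m)$$

therefore attains its maximum on $D$. Each maximizer satisfies $\|v(p,m)\|<1$. Otherwise, by Lemma 3.1(c), a small displacement towards $(0,m_0)$ would increase $L$.

*Step 1: definition of $f$.* Let $D_0:=\{(p,m)\in D:m=q^*(p)\}$, and let $(p,m)$ be a maximizer of $L$. For $n\in\mathbb N$ choose $t_n\ge0$ such that $p_n:=p+t_nx_n^*$ satisfies $q^*(p_n)=m$. Then

$$t_n\le t_n\|x_n^*\|\le2\sqrt{2m}.$$

The bounded sequence $(t_nx_n^*)$ tends to zero on each $x_i$, so $p_n\to p$ weak\*. Also $\tau(p_n)=\tau(p)$ and $\|v(p_n,m)-v(p,m)\|=2^{-n}t_n\to0$. Hence $(p_n,m)\in D_0$ for large $n$, and $L(p_n,m)\to L(p,m)$. This shows that $D_0\neq\emptyset$ and $\sup_{D_0}L=\max_DL$.

Define the concave Lipschitz function

$$f(x):=\inf_{(p,m)\in D_0}\big[G(p,m)-\langle p,x\rangle\big].$$

By (2.1), for all $x\in X$ and $\lambda\ge0$,

$$-e_\lambda f(x)=\max_{(p,m)\in D}\big[\langle p,x\rangle+\lambda m-G(p,m)\big].\tag{3.2}$$

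By Lemma 2.1, $e_\lambda f$ fails to be Gâteaux differentiable at $x$ exactly when $L$ has two maximizers with different components $p$.

*Step 2: the segments lie inside the paraboloid.* Let $v\in K$ and $|\tau|\le1$. Then $v=c\,(a,0,\mu)$ with $(a,\mu)\in F$, $0<c<1$, $c\|a\|_2<1$ and $c|\mu|<1$. The unique pair with $v(p,m)=v$ and $\tau(p)=\tau$ is

$$p=c\,x_a^*+\tau x_0^*,\qquad m=m_0+c\mu.\tag{3.3}$$

It satisfies $\|p\|\le R$ and $m>R^2/2$. So it belongs to $D$, and $q^*(p)<m$.

*Step 3: every singular point is a prescribed one.* Suppose that $L$ has two distinct maximizers. Then $G$ is affine on the segment joining them. By Lemma 3.1(a), their midpoint has the form (3.3) with $|\tau|<1$. This midpoint is a maximizer, and by Step 2 all three constraints defining $D$ are strict there.

We may therefore move from it in the directions $\pm(x_i^*,0)$ and $\pm(0,1)$ without leaving $D$. Since $\nabla\chi(v)=(a,0,\mu)$, Lemma 3.1(b) gives

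$$\langle x_\gamma^*,x\rangle=a_\gamma\quad(\gamma\in\Gamma),\qquad\langle x_n^*,x\rangle=0\quad(n\ge0),\qquad\lambda=\mu.$$

The $x_i^*$ separate points, so $x=x_a$, and $(a,\lambda)\in F$.

*Step 4: every prescribed point is singular.* Let $(a,\lambda)\in F$ with $\lambda\geq0$, and let $x=x_a$. Let $\bar v\in K$ satisfy $\nabla\chi(\bar v)=(a,0,\lambda)$. On $D$ we have

$$L(p,m)=\lambda m_0+\langle\nabla\chi(\bar v),v(p,m)\rangle-\Theta(v(p,m),\tau(p)).$$

By convexity of $\Theta$ and Lemma 3.1(b), all pairs (3.3) corresponding to $\bar v$ and to $|\tau|<1$ are maximizers. Their components $p$ are distinct. □

For $F=\{(0,1)\}$ we get $\operatorname{Sing}f=\{(0,1)\}$, a singularity isolated in both space and time. We now come to the main result.

**Theorem 3.1.** *Let $X$ be an infinite-dimensional Banach space of density $\kappa$ with a Markushevich basis. For $A\subset\,]0,\infty[$ the following assertions are equivalent:*

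(a) *$A$ is $\kappa$-Souslin;*

(b) *$A=\Sigma(f)$ for some concave, Lipschitz and Gâteaux differentiable function $f$ on $X$;*

(c) *$A=\Sigma(f)$ for some admissible function $f$ on $X$.*

**Proof.** (a) ⇒ (b). If $A=\emptyset$, take $f=0$. Otherwise let $\theta:\kappa^{\mathbb N}\to A$ be a continuous surjection. Choose a Markushevich basis satisfying (2.2), and split its index set as in Proposition 3.1 with $|\Gamma|=\kappa$. Identify $\Gamma$ with the set of nonempty finite sequences in $\kappa$.

For $\sigma\in\kappa^{\mathbb N}$, let $a(\sigma)\in\ell^2(\Gamma)$ take the value $2^{-k}$ at the initial segment $\sigma|k$, $k\in\mathbb N$, and the value $0$ elsewhere. The mapping $\sigma\mapsto a(\sigma)$ is continuous, and

$$\sigma|k\ne\sigma'|k\quad\Longrightarrow\quad\|a(\sigma)-a(\sigma')\|_2\ge2^{-k}.$$

So $(\sigma_j)$ converges whenever $(a(\sigma_j))$ does. Consequently

$$F:=\{(a(\sigma),\theta(\sigma)):\sigma\in\kappa^{\mathbb N}\}$$

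is closed in $\ell^2(\Gamma)\times\mathbb R$. Since $\|a(\sigma)\|_1=1$, Proposition 3.1 applies with $C=\sup_i\|x_i^*\|$. It gives a concave Lipschitz $f$ with $\Sigma(f)=A$. The case $\lambda=0$ shows that $f$ is Gâteaux differentiable.

(b) ⇒ (c) is clear.

(c) ⇒ (a). Put $\Delta_t(h):=t^{-1}[e_\lambda f(x+th)-e_\lambda f(x)]$. The locally Lipschitz function $e_\lambda f$ is Gâteaux differentiable at $x$ if and only if, for all $h,k\in X$,

$$\Delta_r(h+k)-\Delta_s(h)-\Delta_t(k)\to0\quad\text{as }r,s,t\downarrow0.$$

Indeed, the case $k=0$ gives the existence of directional derivatives, and the general case gives their additivity. Let $Z$ be the set of

$$\big(x,h,k,\lambda,n,(r_j,s_j,t_j)_{j}\big)\in X^3\times\,]0,\infty[\,\times\mathbb N\times\prod_{j\in\mathbb N}\,]0,1/j[^3$$

such that $|\Delta_{r_j}(h+k)-\Delta_{s_j}(h)-\Delta_{t_j}(k)|\ge1/n$ for all $j$. It is a closed subset of a completely metrizable space of density $\kappa$. Its image under the coordinate $\lambda$ is $\Sigma(f)$, which is therefore $\kappa$-Souslin. □

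The disappearance of singularities does not require $f$ to be irregular or unbounded from below.

**Example 3.1.** On $\ell^2$, with coordinates $z_0,z_1,\dots$, consider the coercive polynomial

$$f(z):=s^4+(8+z_0^2)s^2-s+\sum_{k\ge1}2^{-k}z_k^2,\qquad\text{where }s=q(z)-1.$$

Then $\Sigma(f)=\{1\}$.

Indeed, put $g(\tau,s):=s^4+(8+\tau^2)s^2$. Perturbing a distant coordinate as in Step 1 above, we obtain

$$e_\lambda f(x)=\frac{q(x)+1}{\lambda}+\min_{s\ge q(z)-1}\Big[g(z_0,s)+\Big(\frac1\lambda-1\Big)s+\sum_{k\ge1}2^{-k}z_k^2-\frac{\langle x,z\rangle}\lambda\Big],$$

where the minimum is over pairs $(z,s)$. Locally in $x$ it may be restricted to a weakly compact set, so Lemma 2.1 applies.

On the region $\tau^2\le2s+2$ the Hessian of $g$ has positive trace, and its determinant is

$$4s^2(6s^2+8-3\tau^2)\ge4s^2(6s^2-6s+2).$$

The last expression is positive for $s\ne0$. Thus $g$ is convex on this region, and it is affine only on segments lying in $\{s=0\}$.

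If two minimizers have different components $z$, then they differ in $z_0$, and both have $s=0$. Their midpoint is a minimizer with $q(z)-1<s$. Differentiating in $s$ there gives $\lambda=1$. Conversely, for $\lambda=1$ and $x=0$, the points $z=(\pm\sqrt2,0,0,\dots)$ with $s=0$ are minimizers.

## 4. Persistence of singularities

We now look for assumptions under which singularities cannot disappear. By Šmulian's criterion [9, Theorem I.1.4], the dual norm is Fréchet differentiable at a unit vector $p$ if and only if every sequence of unit vectors $b_k\in X$ with $\langle p,b_k\rangle\to1$ converges. It follows that the dual norm is Fréchet differentiable off the origin exactly when $X$ is reflexive, strictly convex and has the sequential Kadec–Klee property.

The next lemma is of a known type, see [8]. We include its proof for completeness.

**Lemma 4.1.** *Assume that the dual norm is Fréchet differentiable off the origin. Let $g$ be proper and lower semicontinuous with $g\ge-\alpha\|\cdot\|^2-\beta\|\cdot\|+\gamma$, and let $\nu>0$ satisfy $2\alpha\nu<1$. Then $P_\nu g(y)\ne\emptyset$ at each point $y$ where $e_\nu g$ has a Fréchet subgradient. These points are dense in $X$.*

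**Proof.** Let $p$ be such a subgradient and let $t_k\downarrow0$. Choose $z_k$ with $g(z_k)+\nu^{-1}q(y-z_k)\le e_\nu g(y)+t_k^2$. The sequence $b_k:=(y-z_k)/\nu$ is bounded. For every bounded sequence $(h_k)$,

$$t_k\langle p,h_k\rangle\le\nu^{-1}\big[q(\nu b_k+t_kh_k)-q(\nu b_k)\big]+o(t_k).$$

Constant sequences $(h_k)$ give $\|p\|\le\liminf\|b_k\|$. The choice $h_k=-b_k$ gives $\langle p,b_k\rangle\ge\|b_k\|^2-o(1)$. Hence $\|b_k\|\to\|p\|$ and $\langle p,b_k\rangle\to\|p\|^2$, so $(b_k)$ converges. By lower semicontinuity, $\lim z_k\in P_\nu g(y)$.

Finally, a continuous function on a reflexive space is Fréchet subdifferentiable on a dense set [16, Corollary 2.29]. □

The proof of the following theorem solves (1.1) backward in time. The link between regularity and the coincidence of forward and backward solutions comes from [5].

**Theorem 4.1.** *Let $X$ be a UG space.*

(a) *Suppose that the dual norm is Fréchet differentiable off the origin, and let $f$ be admissible. Assume either that $e_\lambda f$ is Fréchet differentiable on $X$, or that it is Gâteaux differentiable on $X$ and $P_\lambda f(x)\ne\emptyset$ for all $x$. Then $\Sigma(f)\subset\,]\lambda,\infty[$.*

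(b) *If the dual norm is not Fréchet differentiable off the origin, there is a Lipschitz function $f$ such that $e_\lambda f$ is affine for all large $\lambda$, while all small indices are singular.*

**Proof.** (a) By Lemma 4.1, applied to the lower semicontinuous hull of $f$, it suffices to treat the second alternative. Let $0<\mu<\lambda$, $\nu:=\lambda-\mu$ and $g:=-e_\lambda f$. The function $g$ is continuous and has a quadratic minorant with $\alpha=1/(2\lambda)$. So (F1) and Lemma 4.1 apply to $e_\nu g$. The convexity inequality

$$\lambda^{-1}q(x-z)\le\nu^{-1}q(x-y)+\mu^{-1}q(y-z)$$

gives $-e_\nu g\le e_\mu f$.

Suppose that $x\in P_\nu g(y)$, and take $z\in P_\lambda f(x)$. Minimality of $x$ and (F3) yield

$$\nu^{-1}J(x-y)=D_Ge_\lambda f(x)=\lambda^{-1}J(x-z).$$

By strict convexity $J$ is injective, so $b:=(x-y)/\nu=(x-z)/\lambda$. Then $y-z=\mu b$, and

$$e_\mu f(y)\le f(z)+\mu q(b)=e_\lambda f(x)-\nu q(b)=-e_\nu g(y).$$

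Such points $y$ are dense by Lemma 4.1. Hence $e_\mu f=-e_\nu g$ on $X$. By (F1), applied to $f$ and to $g$, the directional derivative $(e_\mu f)'(y;\cdot)$ is both concave and convex for every $y$. So it is linear, and $\mu\notin\Sigma(f)$.

(b) By Šmulian's criterion there are $\delta>0$, a unit vector $p\in X^*$ and unit vectors $b_k,b_k'\in X$ such that $\langle p,b_k\rangle\to1$, $\langle p,b_k'\rangle\to1$ and $\|b_k-b_k'\|\ge\delta$. Take a unit vector $\xi\in X^*$ and put

$$f(z):=\langle p,z\rangle+\max\big\{0,\ \min\{1-|\langle\xi,z\rangle|,\ 2-2\|z\|\}\big\}.$$

We have $f\ge p$, with equality outside the open unit ball. If $\lambda\ge2/\delta$, then for every $x$ and $k$ one of the points $x-\lambda b_k$, $x-\lambda b_k'$ lies outside that ball. Hence $e_\lambda f=p-\lambda/2$.

For $\|z\|\le1/2$ we have $f(z)=1+\min_\pm\langle p\pm\xi,z\rangle$. Both sides are Lipschitz on $X$, so for small $\mu$ and $\|x\|<1/4$,

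$$e_\mu f(x)=1+\min_\pm\big[\langle p\pm\xi,x\rangle-\mu q^*(p\pm\xi)\big].$$

The two affine functions coincide on a hyperplane at distance $O(\mu)$ from the origin. So $\mu\in\Sigma(f)$ for all small $\mu$. □

Local propagation does not need strict convexity of $X$, but it needs some compactness. We say that $f$ is *tight* at $(x,\lambda)$ if every minimizing sequence at $(x,\lambda)$ has a subsequence $(z_k)$ converging weakly to some $z\in P_\lambda f(x)$ with $\|x-z_k\|\to\|x-z\|$. The next proposition is a counterpart of the local propagation theorem of [2].

**Proposition 4.1.** *Let $X$ be a reflexive UG space, and let the admissible function $f$ be tight at $(x,\lambda)\in\operatorname{Sing}f$. For every neighborhood $W$ of $x$ there is $\varepsilon>0$ such that, for each $\mu\in[\lambda,\lambda+\varepsilon[$, the function $e_\mu f$ fails to be Gâteaux differentiable somewhere in $W$.*

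**Proof.** Consider the bounded set $Q:=\{\lambda^{-1}J(x-z):z\in P_\lambda f(x)\}$. Tightness and (F4) give the following property.

(∗) If $y_k\to x$, $\mu_k\to\lambda$ and $\varphi_{z_k}(y_k,\mu_k)\to e_\lambda f(x)$, then $(z_k)$ is bounded and minimizing at $(x,\lambda)$. Along a subsequence, $\mu_k^{-1}J(y_k-z_k)$ and $\lambda^{-1}J(x-z_k)$ converge weakly to the same $p\in Q$, and their norms converge to $\|p\|$.

By (∗), each value that a vector $h\in X$ takes on $E_\lambda f(x)$ is also taken on $Q$. So, by (F1), $Q$ contains two distinct points $p^i=\lambda^{-1}J(x-z^i)$, where $z^i\in P_\lambda f(x)$ and $i=0,1$. Put

$$\bar p:=\tfrac12(p^0+p^1),\qquad c:=\tfrac12\big(q^*(p^0)+q^*(p^1)\big).$$

Strict convexity of the dual norm gives $c>q^*(\bar p)$. By (∗) and the Eberlein–Šmulian theorem, the set $\{p\in Q:q^*(p)\ge c\}$ is weakly compact. It therefore misses a basic weak neighborhood of $\bar p$. Multiplying the vectors which define this neighborhood by a large constant, we get $h_1,\dots,h_n\in X$ such that

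$$\sum_{j=1}^n\langle p-\bar p,h_j\rangle^2>q^*(p)-c\qquad\text{for all }p\in Q.\tag{4.1}$$

We may take $W$ open and bounded. Suppose that the conclusion fails. Then there are $s_k\downarrow0$ such that, with $\mu_k:=\lambda+s_k$, the derivative $D_k:=D_Ge_{\mu_k}f$ exists on $W$. The $D_k$ are uniformly bounded. By (F2), for large $k$ the mapping

$$w\mapsto\sum_j\langle D_k(x+s_kw)-\bar p,h_j\rangle h_j$$

sends a fixed closed ball of $\operatorname{span}\{h_1,\dots,h_n\}$ continuously into itself. Brouwer's theorem gives a fixed point $w_k$. Put $y_k:=x+s_kw_k$.

Since $E_{\mu_k}f(y_k)=\{D_k(y_k)\}$, the functionals $\mu_k^{-1}J(y_k-z)$ converge weakly to $D_k(y_k)$ along any minimizing sequence at $(y_k,\mu_k)$. So we can choose $z_k$ with

$$\varphi_{z_k}(y_k,\mu_k)\le e_{\mu_k}f(y_k)+s_k^2,\qquad\max_j\big|\langle\mu_k^{-1}J(y_k-z_k)-D_k(y_k),h_j\rangle\big|\le s_k.$$

Pass to a subsequence as in (∗), with limit $p\in Q$. Then $w_k\to w:=\sum_j\langle p-\bar p,h_j\rangle h_j$. For $i=0,1$, the choice of $z_k$ and the minimality of $z^i$ give

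$$\varphi_{z_k}(y_k,\mu_k)-\varphi_{z_k}(x,\lambda)\le\varphi_{z^i}(y_k,\mu_k)-\varphi_{z^i}(x,\lambda)+s_k^2.\tag{4.2}$$

When $f(z)$ is finite, $\varphi_z$ is jointly convex, and its Gâteaux derivative at $(y,\mu)$ is $(p',-q^*(p'))$ with $p'=\mu^{-1}J(y-z)$. Bound the left side of (4.2) from below using the derivative at $(x,\lambda)$. Bound the right side from above using the derivative at $(y_k,\mu_k)$. Dividing by $s_k$ and passing to the limit, we obtain

$$\langle p,w\rangle-q^*(p)\le\langle p^i,w\rangle-q^*(p^i),\qquad i=0,1.$$

The average of these inequalities is $\sum_j\langle p-\bar p,h_j\rangle^2\le q^*(p)-c$, which contradicts (4.1). □

We can now treat weakly sequentially lower semicontinuous functions. Part (c) below builds on the familiar erosion of a positive bump under the equation $u_t+|u_x|=0$.

**Theorem 4.2.** *Let $X$ be a reflexive UG space. Let $\mathcal S$ be the family of the sets $\Sigma(f)$, where $f$ ranges over the admissible weakly sequentially lower semicontinuous functions on $X$.*

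(a) *Every member of $\mathcal S$ is a union, possibly empty, of intervals $[a,b[$ with $0<a<b$. Every half-line belongs to $\mathcal S$.*

(b) *If the norm is strictly convex and has the Kadec–Klee property, then $\mathcal S$ consists exactly of the half-lines.*

(c) *If the norm is not strictly convex, then $\mathcal S$ consists of all the unions described in* (a).

**Proof.** (a) Let $f$ be as in the statement. A minimizing sequence is bounded, so it has a weakly convergent subsequence. Both $f$ and $q(x-\cdot)$ are weakly sequentially lower semicontinuous. Hence the limit is a minimizer, and each of the two terms converges to its value at the limit. So $f$ is tight everywhere, and Proposition 4.1 gives the first assertion.

For the second, take a unit vector $\xi\in X^*$, a continuous function $g$ on $[-1,1]$, and $f(x):=\min_{|s|\le1}[g(s)-s\langle\xi,x\rangle]$. Then $f$ is Lipschitz and weakly continuous, and

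$$e_\lambda f(x)=\min_{|s|\le1}\big[g(s)-\lambda s^2/2-s\langle\xi,x\rangle\big].$$

By Lemma 2.1, the choice $g(s)=as^2/2$ with $a>0$ gives $\Sigma(f)=[a,\infty[$. The choice $g(s)=as^2/2+s^4$ with $a\ge0$ gives $\Sigma(f)=\,]a,\infty[$. Also $\Sigma(0)=\emptyset$.

(b) We have just seen that $P_\lambda f(x)$ is never empty. So Theorem 4.1(a) shows that $\Sigma(f)$ is a half-line.

(c) We first reduce the problem to one variable. There is a unit vector $p\in X^*$ for which the weakly compact convex set $T:=\{y:\|y\|=1=\langle p,y\rangle\}$ is not a singleton. A suitable linear combination $\xi$ of $p$ and of a functional nonconstant on $T$ satisfies $\xi(T)=[-1,1]$. Put

$$\ell(c):=\min\{q(y)-\langle p,y\rangle+\tfrac12:\ \langle\xi,y\rangle=c\}.$$

This function is finite, convex and nonnegative, and it vanishes exactly on $[-1,1]$. Its conjugate $s\mapsto q^*(p+s\xi)-\frac12$ is strictly convex, so $\ell$ is of class $C^1$.

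If $\phi:\mathbb R\to\mathbb R$ is Lipschitz, then $f:=p+\phi\circ\xi$ is Lipschitz and weakly continuous. The substitution $z=x-\lambda y$ gives

$$e_\lambda f(x)=\langle p,x\rangle-\frac\lambda2+w_\lambda(\langle\xi,x\rangle),\qquad w_\lambda(t):=\inf_{r\in\mathbb R}\Big[\phi(r)+\lambda\ell\Big(\frac{t-r}\lambda\Big)\Big].\tag{4.3}$$

So $\lambda\in\Sigma(f)$ if and only if $w_\lambda$ is not everywhere differentiable.

*One interval.* Let $0<a<b\le2a$. On $[-b,b]$ consider $w_\lambda^\pm(t):=\lambda\ell((t\pm b)/\lambda)$. The function $w_\lambda^+$ vanishes for $t\le\lambda-b$ and has positive derivative for larger $t$. The function $w_\lambda^-$ vanishes for $t\ge b-\lambda$ and has negative derivative for smaller $t$. If $\lambda\ge b$, their minimum is identically zero. If $\lambda<b$, they cross at a single point $t_\lambda$ with $|t_\lambda|<b-\lambda$, and their minimum has a corner there.

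Define

$$\phi(r):=w_a^+(t_a)-a\,\ell\Big(\frac{t_a-r}a\Big)\quad\text{for }|r|\le b,\qquad\phi(r):=0\quad\text{otherwise.}$$

On $[-b,b]$ this function is concave and vanishes at both endpoints, so $\phi\ge0$. Since $|t_a-r|\le3a$ there, its Lipschitz constant is at most $\max_{[-3,3]}|\ell'|$.

For $|t|\ge b$ we have $w_\lambda(t)=0$, with minimizer $r=t$. For $|t|\le b$ the infimum in (4.3) may be restricted to $|r|\le b$, because projecting $r$ onto $[-b,b]$ increases neither term. On that interval the bracket in (4.3) has derivative

$$\ell'\Big(\frac{t_a-r}a\Big)-\ell'\Big(\frac{t-r}\lambda\Big).$$

This derivative is nonnegative where the affine function $A(r):=(t_a-r)/a-(t-r)/\lambda$ is nonnegative, and nonpositive where $A$ is nonpositive.

If $\lambda\ge a$, then $A$ is nonincreasing, so the minimum is attained at an endpoint. Thus $w_\lambda=\min\{w_\lambda^+,w_\lambda^-\}$ on $[-b,b]$. It has a corner for $a\le\lambda<b$, and $w_\lambda\equiv0$ for $\lambda\ge b$.

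If $\lambda<a$, then $A$ is increasing. A minimizer $r(t)$ is the projection onto $[-b,b]$ of the zero $t+\lambda(t-t_a)/(a-\lambda)$ of $A$. Since $r(\pm b)=\pm b$, setting $r(t)=t$ for $|t|>b$ gives a minimizer depending continuously on $t\in\mathbb R$. Using $r(t)$ and $r(t')$ as competitors for each other, we see that $w_\lambda$ is differentiable, with $w_\lambda'(t)=\ell'((t-r(t))/\lambda)$.

Hence $\Sigma(f)=[a,b[$.

*Unions.* Any union as in (a) is a union of intervals $[a,b[$ with $b\le2a$. Countably many of these suffice, since the Sorgenfrey line is hereditarily Lindelöf. Translate the corresponding functions $\phi$ so that their supporting intervals are at mutual distance at least $1$, and add them. The sum is nonnegative and Lipschitz. By the projection argument above, its function $w_\lambda$ agrees on each supporting interval with that of the corresponding summand, and it vanishes elsewhere. So $\Sigma(f)$ is the given union. □

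In finite dimension every norm has the Kadec–Klee property, and $f$ can be replaced by its lower semicontinuous hull. Theorems 3.1 and 4.2 therefore give the full classification for UG spaces.

**Corollary 4.1.** *Let $X$ be a UG space. The sets $\Sigma(f)$, with $f$ admissible, are exactly:*

(a) *the half-lines, if $X$ is finite-dimensional and strictly convex;*

(b) *the unions of intervals $[a,b[\,\subset\,]0,\infty[$, if $X$ is finite-dimensional and not strictly convex;*

(c) *the $\kappa$-Souslin subsets of $]0,\infty[$, if $X$ is infinite-dimensional of density $\kappa$.*

*In each case Lipschitz functions produce all these sets.*

The singular points in Proposition 3.1 lie in a subspace of infinite codimension. In Hilbert space this restriction is sharp.

**Theorem 4.3.** *For a closed subspace $Y$ of a Hilbert space $X$, the following assertions are equivalent:*

(a) *$Y$ has infinite codimension;*

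(b) *every relatively closed subset of $Y\times\,]0,\infty[$ equals $\operatorname{Sing}f$ for some concave Lipschitz function $f$;*

(c) *$Y\times\{1\}=\operatorname{Sing}f$ for some admissible function $f$.*

*Moreover, suppose that $Y$ has finite codimension, that $f$ is admissible, and that $\{y\in Y:(y,\lambda)\in\operatorname{Sing}f\}$ is nonmeager in $Y$. Then $[\lambda,\lambda+\varepsilon[\,\subset\Sigma(f)$ for some $\varepsilon>0$.*

**Proof.** For (a) ⇒ (b), choose an orthonormal basis of $X$ with $x_0,x_1,\dots\in Y^\perp$. Apply Proposition 3.1, with $C=1$, to the closure of the given set in $Y\times\mathbb R\subset\ell^2(\Gamma)\times\mathbb R$. The implication (b) ⇒ (c) is clear, and (c) ⇒ (a) follows from the last assertion.

To prove that assertion, we may assume that $f$ is lower semicontinuous. The function

$$\psi(y):=q(y)-\lambda e_\lambda f(y)=\sup_z\big[\langle y,z\rangle-q(z)-\lambda f(z)\big],\qquad y\in Y,$$

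is convex and continuous on the Hilbert space $Y$. So it is Fréchet differentiable on a residual subset of $Y$ [9, Section I.5]. Choose $x$ in this subset with $(x,\lambda)\in\operatorname{Sing}f$.

Let $(z_k)$ be minimizing at $(x,\lambda)$. The orthogonal projections of the $z_k$ onto $Y$ are $\varepsilon_k$-subgradients of $\psi$ at $x$, with $\varepsilon_k\to0$. By Fréchet differentiability they converge in norm. Since $(z_k)$ is bounded and $Y^\perp$ is finite-dimensional, $(z_k)$ has a norm convergent subsequence, and its limit belongs to $P_\lambda f(x)$. So $f$ is tight at $(x,\lambda)$, and Proposition 4.1 applies. □

## 5. Smooth distance functions of nonconvex sets

For a nonempty closed set $S$, the function $d_S^2$ is the Moreau envelope of index $1/2$ of the indicator function of $S$. If the paraboloid of Section 3 is replaced by the dual unit sphere, the same method produces smooth distance functions. In Hilbert space, a set with convex complement having this property was constructed by Balaganskii [4].

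**Theorem 5.1.** *Every infinite-dimensional Banach space $X$ with a Markushevich basis contains a nonconvex closed set $S$ such that $d_S^2$ is Gâteaux differentiable on $X$. Consequently, a UG space is finite-dimensional if and only if every nonempty closed set $S$ for which $\partial_Cd_S^2$ is everywhere a singleton is convex.*

**Proof.** Take a Markushevich basis with $\|x_i\|=1$, indexed by the disjoint union of a set $\Gamma$ and of $\mathbb N$. Put

$$G(p):=\sum_{\gamma\in\Gamma}\langle p,x_\gamma\rangle^2+\sum_{n\in\mathbb N}4^{-n}\langle p,x_n\rangle^2\in[0,+\infty],\qquad\Phi(x):=\max_{\|p\|\le1}\big[\langle p,x\rangle-G(p)\big].$$

The function $G$ is weak\* lower semicontinuous, and it is strictly convex on its domain. So the maximizer is unique, and $\Phi$ is Gâteaux differentiable by Lemma 2.1. Moreover $\Phi$ is even and $1$-Lipschitz, and $\Phi(0)=0$.

Replace the maximizer $p$ by functionals $p+t_nx_n^*$ of norm one, as in Step 1 of Proposition 3.1. This gives

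$$\Phi(x)=\sup_{\|p\|=1}\big[\langle p,x\rangle-G(p)\big].\tag{5.1}$$

Let $S:=\{\Phi\ge1\}$. For each unit vector $p$ with $G(p)<\infty$, the set $S$ contains the half-space $\{\langle p,\cdot\rangle\ge1+G(p)\}$. The distance from $x$ to this half-space is $\max\{0,1+G(p)-\langle p,x\rangle\}$. So (5.1) yields $d_S\le\max\{0,1-\Phi\}$. The reverse inequality holds because $\Phi$ is $1$-Lipschitz.

Hence $d_S^2=(\max\{0,1-\Phi\})^2$ is Gâteaux differentiable on $X$. The set $S$ is nonempty, closed and symmetric, and it does not contain $0$. So it is not convex.

In a UG space, (F2) shows that $\partial_Cd_S^2$ is everywhere a singleton for this set. In a finite-dimensional UG space nearest points exist, and Gâteaux differentiability of $d_S$ outside $S$ implies that $S$ is convex [14, Corollary 4.5]. □
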